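# Nonuniformly Convex Consensus Optimization in Low Dimension: Tight Communication Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yarmoshik and Klimenko proved that consensus optimization over a time-varying network of $n$ nodes can require $\Omega(\chi\sqrt{\kappa_g}\log\frac n\chi\log\frac1\varepsilon)$ communication rounds. The dimension of their instance must grow without bound as $\varepsilon\to0$. We ask what remains of this product when the dimension stays fixed. We allow arbitrary messages and limit only the number of oracle calls per round.

For every fixed dimension we determine the deterministic and the randomized round complexity up to constant factors, on both static and time-varying networks. For bounded $\chi$ and one call per round, the factor $\sqrt{\kappa_g}\log n$ becomes exactly $\log n/\log\log n$ in the worst case. On large networks randomization gives an unbounded speedup. The full product returns, against all randomized algorithms, in dimension $O(\kappa_g^5\log\log n)$, independently of $\varepsilon$. The order $\log\log n$ is optimal.

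## 1 Introduction

In consensus optimization, $n$ nodes look for the minimizer $x^*$ of

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d .\tag{1}$$

Node $i$ has a first-order oracle for $f_i$ and talks to its neighbors in a graph that may change in every round. The network is described by its condition number $\chi$. The objective is described by the smoothness $L_g$ and strong convexity $\mu$ of $f$, their ratio $\kappa_g=L_g/\mu$, and a common smoothness bound $L_l$ for the $f_i$.

If the local functions are as regular as their average, the round complexity is $\Theta(\tau\sqrt{\kappa_g}\log\frac1\varepsilon)$ [17, 11]. Here and below,

$$\tau=\sqrt\chi\ \text{ for static networks},\qquad \tau=\chi\ \text{ for time-varying networks}.$$

The nonuniform setup is harder. Extending a static result of [12], Yarmoshik and Klimenko [21] proved the lower bound

$$\Omega\Big(\Delta\sqrt{\kappa_g}\log\frac1\varepsilon\Big),\qquad \Delta=\tau\log\frac n\tau,\tag{2}$$

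on networks with $n\asymp\tau L_l/L_g$ nodes. In their instance, each new coordinate of $x^*$ costs a trip of order $\Delta$ rounds between two small groups of nodes.

In $\mathbb R^d$ this argument forces at most $d$ trips. It therefore does not determine the rate of convergence in any fixed dimension, for example when sensors estimate a position or agents agree on a price. This leads to two questions. *Does the factor $\log n$ still multiply $\log\frac1\varepsilon$ when $d$ is fixed? How many dimensions does (2) need?*

The model of [21] cannot express these questions, because it credits a node with the whole linear span of the vectors it has seen. For $d=1$, one nonzero gradient already spans the solution. We instead allow arbitrary messages and local processing, as in the LOCAL model, and let each node call its oracle at most $q$ times per round. Without some such limit, a node could tabulate its function and broadcast the table. Our bounds depend on $q$ only logarithmically.

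### 1.1 Contribution

Put

$$Q=\frac{L_l}{\mu},\qquad D=\tau\log\min\Big\{\frac n\tau,\ q\tau Q\Big\}.$$

Let $N_{\rm det}$ and $N_{\rm rand}$ be the worst-case round complexities of deterministic and randomized algorithms, as defined in Section 3.2. Throughout, $C_0$ is a sufficiently large absolute constant, and we assume

$$\chi\ge C_0,\qquad n\ge C_0\tau,\qquad L_l\ge L_g\ge2\mu,\qquad \varepsilon\le(qnQ)^{-C_0}.\tag{3}$$

Both theorems hold for static and for time-varying networks.

**Theorem 1 (fixed dimension).** *For every $d\ge1$, with constants depending only on $d$,*

$$N_{\rm det}=\Theta_d\Big(\frac{D}{\log(qD)}\log\frac1\varepsilon\Big),\qquad N_{\rm rand}=\Theta_d\Big(\frac{\Delta}{\log(q\Delta+n/Q)}\log\frac1\varepsilon\Big).$$

*The lower bounds hold even when every $f_i$ is $\mu$-strongly convex and $\kappa_g=2$.*

For bounded $d,q,\chi$ and large $Q$, the coefficient of $\log\frac1\varepsilon$ is as follows.

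| | $n\le Q$ | $n\ge Q^2$ |
|---|---|---|
| deterministic | $\log n/\log\log n$ | $\log Q/\log\log Q$ |
| randomized | $\log n/\log\log n$ | $1$ |

So the logarithmic penalty of [21] survives even on the real line, reduced by an iterated logarithm. The global condition number disappears from the rate, and $L_l/\mu$ takes its place. For deterministic algorithms this dependence persists in the uniform setup, although centralized cutting-plane methods converge at a rate independent of conditioning. Randomization removes it once the network is large, so the randomized complexity is not monotone in $n$.

**Theorem 2 (the dimension needed for (2)).** *Let $n\le\tau L_l/L_g$.*

*(a) If $d\ge C_0\kappa_g^5\log(q\Delta)$, then $N_{\rm rand}=\Omega(\Delta\sqrt{\kappa_g}\log\frac1\varepsilon)$.*

*(b) For every $d\ge1$, with constants depending only on $\kappa_g$, both $N_{\rm det}$ and $N_{\rm rand}$ are*

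$$\Theta\Big(\Delta\,\min\Big\{1,\frac d{\log(q\Delta)}\Big\}\log\frac1\varepsilon\Big).$$

Part (a) proves (2) without a span assumption, in a dimension that is independent of $\varepsilon$ and doubly logarithmic in $n$. Part (b) shows that, for fixed $\kappa_g$, the threshold $\log(q\Delta)$ is sharp.

The lower bounds hide a sequence of ever smaller perturbations near $x^*$ and assign them alternately to two distant groups of nodes. For Theorem 2(a), the perturbations form a chain whose old links become affine near $x^*$, so that their directions can be reused.

The main difficulty in the deterministic upper bound is that $D$ can be far smaller than the diameter. The nodes then have no time to agree on a cutting plane. We let them make different cuts and average the resulting ellipsoids.

## 2 Related Work

The lower bounds in [2, 17, 11, 12, 21] split Nesterov's chain function [16] between nodes and work in high dimension. For static networks, Mudag [22] needs $O(\sqrt{\chi\kappa_g}\log Q\log\frac1\varepsilon)$ rounds in every dimension. Recent work improves the network factor for slowly changing graphs and keeps a square-root dependence on the objective's condition number [7]. Cutting-plane methods have also been run over networks by exchanging constraints [6].

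Low-dimensional problems have been studied under a different cost, the number of bits exchanged, starting with Tsitsiklis and Luo [18]. Trade-offs between rounds and bits for low-dimensional linear programs appear in [3].

The closest antecedents of the expression $D/\log(qD)$ are parallel search [10] and binary search with delayed answers [1]. There a single searcher faces a prescribed batch size or delay. Here a node receives its own answers immediately, and the relevant delay has to be derived from $\chi$, $n$ and $Q$.

Resisting oracles, localization methods and instances nested across scales go back to Nemirovski and Yudin [15]. Hiding random directions behind flat pieces of a function is a standard tool against randomized and parallel algorithms [14, 19, 20]. The dimension in those three papers grows with the accuracy. Our algorithms borrow the control variate of SVRG [9], the idea of gradient tracking [13], and the convex parametrization of ellipsoids in [5, §8.4].

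## 3 Preliminaries

### 3.1 Basic Definitions

**Networks.** A network is a sequence of connected graphs $G^{(t)}$ on $n$ nodes, with symmetric positive semidefinite matrices $W^{(t)}$. The off-diagonal entries of $W^{(t)}$ vanish on non-edges, and its kernel consists of the constant vectors. Its nonzero eigenvalues lie in $[\underline\lambda,\bar\lambda]$, where $\bar\lambda/\underline\lambda\le\chi$. A network is *static* if it does not depend on $t$. A *journey* is a walk that, in each round, either waits or crosses an edge of the current graph.

**Instances.** An instance consists of convex $L_l$-smooth functions $f_i$ whose average is $L_g$-smooth and $\mu$-strongly convex. We fix the scale by requiring $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le L_l$ for all $i$. We write $f^*=f(x^*)$.

**Notation.** Logarithms are natural, and $\log_+=\max\{\log,0\}$. For vectors $y_i$ held by the nodes, $\operatorname{rms}(y_i)=(\frac1n\sum_i\|y_i\|^2)^{1/2}$.

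**Geometric facts.** We use the following standard facts. The first is the usual volume argument; for the other two see [4].

1. The unit ball of $\mathbb R^d$ contains an $\alpha$-net of at most $(3/\alpha)^d$ points for each $\alpha\le 1$. It also contains $M$ points at pairwise distances at least $M^{-1/d}$, for each $M$.
2. Every convex body contains an ellipsoid whose $d$-fold dilation about its center contains the body (John's theorem).
3. If $v$ is uniform on the unit sphere of a $d'$-dimensional subspace, then $\Pr(|\langle v,y\rangle|>t\|y\|)\le2e^{-d't^2/2}$ for every fixed $y$.

### 3.2 Computation Model

In each round, every node first makes at most $q\ge1$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$. It then exchanges arbitrary messages with its current neighbors. A node knows its index, all numerical parameters and its current row of $W^{(t)}$.

After $N$ rounds, node $i$ outputs a point $x_i$. The algorithm succeeds if $\max_i\|x_i-x^*\|\le\varepsilon$. We let $N_{\rm det}$ be the least $N$ for which a deterministic algorithm succeeds on every instance and network. We define $N_{\rm rand}$ in the same way for success with probability at least $2/3$. The lower bounds also allow shared randomness and advance knowledge of the network.

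**Lemma 3.** *(a) Mixing. For $\xi\le1/2$, in $O(\tau\log\frac1\xi)$ rounds the nodes can multiply their vectors by a matrix $\Pi$ with unit row and column sums and $\|\Pi-\mathbf 1\mathbf 1^\top/n\|\le\xi$.*

*(b) Flooding. In $O(\Delta)$ rounds every node can deliver a message to every other node.*

*Proof.* For (a), use the product of the matrices $I-W^{(t)}/\bar\lambda$, or a Chebyshev polynomial of $W$ in the static case [17].

For (b), consider $\lceil\tau\rceil$ rounds, followed by a mixing period with $\xi=\tau/(2n)$, followed by another $\lceil\tau\rceil$ rounds. By connectivity, a given source reaches a set $U$ of at least $\tau$ nodes in the first part. Similarly, a given target can be reached in the last part from every node of a set $V$ with $|V|\ge\tau$. Since
$$\mathbf 1_V^\top\Pi\mathbf 1_U\ge|U||V|/n-\xi\sqrt{|U||V|}>0,$$
some journey leads from $U$ to $V$ in the middle part. ∎

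## 4 Main Results

We first build a network with two distant groups of nodes and then give three lower-bound arguments on it. The algorithms follow in Section 4.3, and the theorems are assembled in Section 4.4.

### 4.1 Graph Construction

Following [12, 21], we insert paths, or the rotating stars of [11], into the edges of an expander. The patch procedure of [21] follows one spreading front, whereas we need a delay in both directions from every starting round. We therefore restore the spectral gap in another way, by replacing each vertex of the expander with a cluster.

**Lemma 4.** *Let $k\ge1$ be an integer with $K=\max\{k,\tau\}\le n/80$. There are a network of simple graphs, with their Laplacians as communication matrices, two disjoint sets $S,T$ of $k$ nodes each, and an integer $\rho=\Theta(\tau\log\frac nK)$ with the following property. Every journey between $S$ and $T$, in either direction and from any starting round, takes at least $\rho$ rounds.*

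*Proof.* Let $\ell=\lfloor c\tau\rfloor\ge1$ for a small absolute constant $c$. Choose a perfect square $h\in[\frac n{20\ell},\frac n{5\ell}]$. Let $H$ be the Margulis multigraph on $h$ vertices with its loops removed. Its degrees are at most $8$, and its Laplacian gap is at least $8-5\sqrt2$ [8, Theorem 8.2].

Give each edge $e$ a *pool* of $\ell$ nodes. Split the remaining nodes into *clusters* $C_v$, one per vertex, with $\ell\le|C_v|\le20\ell$.

- *Time-varying case.* The nodes in the pool of $e=uv$ take turns, cyclically, as its center. The center is joined to the rest of the pool and to all of $C_u\cup C_v$.
- *Static case.* Each cluster is a path rooted at one end. The pool of $uv$ is a path connecting the roots of $C_u$ and $C_v$.

*Spectrum.* Assign each node $i$ to a vertex $v(i)$, either the vertex of its cluster or an endpoint of its pool's edge. Each vertex receives at most $28\ell$ nodes. Let $x\in\mathbb R^n$ have Laplacian form $\mathcal E$.

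In the time-varying case, let $y_v$ be the mean of $x$ on $C_v$ and let $x_e$ be the value at the center of $e$. For $v\in e$,
$$\sum_{i\in C_v}(x_i-x_e)^2=\sum_{i\in C_v}(x_i-y_v)^2+|C_v|(y_v-x_e)^2.$$
Summing over the stars and using the triangle inequality gives
$$\sum_i(x_i-y_{v(i)})^2=O(\mathcal E),\qquad\sum_{uv\in E(H)}(y_u-y_v)^2=O(\mathcal E/\ell).$$
In the static case, let $y_v$ be the value at the root. By Cauchy–Schwarz along the paths, the two sums are $O(\ell^2\mathcal E)$ and $O(\ell\mathcal E)$.

Let $\bar y$ be the mean of the $y_v$. By the gap of $H$,
$$\sum_i(x_i-\bar y)^2\le2\sum_i(x_i-y_{v(i)})^2+56\ell\sum_v(y_v-\bar y)^2$$
is $O(\mathcal E)$ in the first case and $O(\ell^2\mathcal E)$ in the second. The maximum degrees are $O(\ell)$ and $O(1)$. The condition numbers are therefore $O(\ell)$ and $O(\ell^2)$, which are at most $\chi$ for small $c$.

*Delay.* Crossing a pool takes at least $\ell$ rounds. This is clear for paths. In a rotating star, a journey enters at the current center. In each of the next $\ell-1$ rounds the center is a node that it has not visited since entering. So it starts each such round at a leaf and cannot leave the pool.

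Take $S$ inside the clusters of $\lceil k/\ell\rceil\le2K/\ell$ vertices, and put $r=\lfloor\log_9\frac n{80K}\rfloor$. At most $9^r\cdot2K/\ell\le h/2$ vertices lie within distance $r$ of them. Take $T$ inside the clusters of the other vertices, and set $\rho=\ell(r+1)$. ∎

We call $S$ and $T$ the *parties* and divide time into *phases* of $\rho$ rounds. At most $\rho-1$ exchanges separate two queries in one phase. Hence:

> **(I)** The queries of one party during a phase do not depend on the answers that the other party receives during that phase.

### 4.2 Hard Objectives

Let $P_j=S$ for odd $j$ and $P_j=T$ for even $j$, and put $\nu=3\mu/2$. A perturbation $\psi_j$ will be shared by a set of *carriers* $I_j\subseteq P_j$ with $|I_j|\ge k/2$. For a parameter $\omega\le\mu/16$, define

$$f_i(x)=\frac{\nu-4\omega}2\|x\|^2+\mathbf 1[i\in S\cup T]\,\frac{n\omega}k\|x\|^2+\sum_{j:\,i\in I_j}\frac n{|I_j|}\psi_j(x).\tag{4}$$

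Then $f=\frac\nu2\|x\|^2+\sum_j\psi_j$. The infinite series below converge uniformly together with their gradients. It thus suffices to check Hessian bounds for finite sums.

Fix a smooth radial function $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. We can choose it so that its gradient and Hessian have norm at most an absolute constant $C_1\ge1$.

#### 4.2.1 Nested Bumps

Let $\mathcal P$ be a set of $M\ge2$ points in the unit ball at pairwise distances at least $M^{-1/d}$. Set

$$\omega=\frac1{16}\min\Big\{\mu,\frac{kL_l}n\Big\},\quad\delta=\frac\omega{3C_1\nu},\quad\lambda=\frac\delta2M^{-1/d},\quad r_j=\lambda^{j-1}.$$

Then $\delta\le1/72$ and

$$\log\frac1\lambda=O\Big(1+\log_+\frac n{kQ}+\frac{\log M}d\Big).\tag{5}$$

Given $v_1,v_2,\ldots\in\mathcal P$, put $c_1=0$ and $c_{j+1}=c_j+\delta r_jv_j$. Let $B_j$ be the open ball of radius $r_j$ about $c_j$. The $M$ possible balls $B_{j+1}$ are disjoint and lie within distance $r_j/2$ of $c_j$. Define

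$$\psi_j(x)=-\nu\delta r_j\langle v_j,x-c_j\rangle\,\zeta\Big(\frac{x-c_j}{r_j}\Big).$$

**Claim 5.** *With finitely or infinitely many of these bumps, (4) is an instance. Every $f_i$ is $\mu$-strongly convex, and $f$ is $2\mu$-smooth. The minimizer is $c_{J+1}$ for the bumps $\psi_1,\dots,\psi_J$, and $\lim c_j$ for the infinite sequence.*

*Proof.* The Hessian of $\psi_j$ has norm at most $3C_1\nu\delta=\omega$. It vanishes outside the shell $r_j/2<\|x-c_j\|<r_j$, and these shells are disjoint. So the Hessian of $f$ lies between $\nu-\omega$ and $\nu+\omega$. The Hessian of $f_i$ lies between $\nu-4\omega\ge\mu$ and $\nu+4n\omega/k\le L_l$.

On $B_{j+1}$ we have $\nabla\psi_j=-\nu(c_{j+1}-c_j)$. These gradients telescope, so $\nabla f$ vanishes at the stated point. Finally, $\|x^*\|\le2\delta$ and $\|\nabla f_i(x^*)\|\le2\delta L_l+4n\nu\delta/k\le L_l$. ∎

A large party can query all candidate balls at once. Against a deterministic algorithm this does not help, because the adversary can choose the carriers after seeing the queries.

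**Lemma 6.** *Let $M=5q\rho$. Every successful deterministic algorithm uses $N\ge\rho\big(\frac{\log(1/\varepsilon)}{\log(1/\lambda)}-2\big)$ rounds.*

*Proof.* Let $\mathcal I_j$ be the instance with the first $j$ bumps. We choose $v_1,v_2,\ldots$ so that the following holds for each $j$.

> **(H$_j$)** In the first $j-1$ phases of the run on $\mathcal I_{j-1}$, the nodes of $P_j$ make at most $k/2$ queries in $B_j$ in total.

The statement (H$_1$) is trivial. Given (H$_j$), let $I_j$ consist of the nodes of $P_j$ that make no such query, so $|I_j|\ge k/2$. Whatever $v_j$ is, the runs on $\mathcal I_{j-1}$ and $\mathcal I_j$ agree through phase $j-1$. By (I), the queries of $P_{j+1}$ agree through phase $j$.

At most $k/2+2kq\rho$ of these queries lie in $B_j$. Indeed, for $j\ge2$, those from the first $j-2$ phases are bounded by (H$_{j-1}$), since $B_j\subset B_{j-1}$ and $P_{j+1}=P_{j-1}$. The last two phases add at most $2kq\rho$. One of the $5q\rho$ disjoint candidates for $B_{j+1}$ therefore contains at most $k/2$ queries. Choosing it gives (H$_{j+1}$).

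Put $J=\lceil N/\rho\rceil$. The output on $\mathcal I_{J+1}$ does not depend on $v_{J+1}$. Two choices of $v_{J+1}$ give minimizers at distance at least $2\lambda^{J+1}$. Hence $\varepsilon\ge\lambda^{J+1}$. ∎

#### 4.2.2 Random Instances

When $d$ is fixed and $\varepsilon\to0$, we cannot exclude every lucky guess by a union bound. The next lemma bounds the total progress that lucky guesses produce.

**Lemma 7.** *Let $v_1,v_2,\ldots$ be random. Suppose that each local function is a fixed function plus the last sum in (4), with $I_j=P_j$, and that this always gives an instance. Suppose that $\psi_j$ and a set $Z_j$ are determined by $v_1,\dots,v_j$, and that $\psi_j$ and $\nabla\psi_j$ vanish outside $Z_j$. Put $m=2kq\rho$ and $p=(20m)^{-3}$, and assume*

$$\Pr(x\in Z_{j+1+l}\mid v_1,\dots,v_j)\le p^{\,l}\qquad(x\in\mathbb R^d,\ j\ge0,\ l\ge1).\tag{6}$$

*If $Z_{j^*}$ always contains the closed $\varepsilon$-ball about $x^*$, then $N_{\rm rand}\ge\rho(j^*/3-2)$.*

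*Proof.* Fix the randomness of an $N$-round algorithm. Pad it so that, on any input, each node makes exactly $q$ queries per round. Append a phase in which each node queries its own output. There are now $J=\lceil N/\rho\rceil+1$ phases, each with $m$ query slots of the parties. Order these slots consistently with time.

A query *sees* $j$ if it is made by a node of $P_j$ and lies in $Z_j$. On success, $j^*$ is seen. So it suffices to show that an index of at least $3J$ is seen with probability less than $2/3$.

Give each party a counter. At the start of a phase, set both counters to the largest index seen so far, initially $0$. When a party sees an index above its counter, it *advances* the counter to the largest index that the query sees. Stop at the first query that sees an index of at least $3J$, and count it as an advance to one such index.

Consider a query made while its party's counter is $j$. It equals the query in the same slot of the run in which all perturbations after $\psi_j$ are deleted. This follows by induction on time from (I), since no answer on which the query depends involves a deleted perturbation.

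In each phase, keep only the advances of a party whose counter ends highest. This gives indices $0=j_0<\dots<j_s=j$ with $j\ge3J$, reached in slots $t_1<\dots<t_s$. Call these data a *pattern*. A party sees indices of only one parity, so every advance except the first in its phase has length at least $2$. Thus $j\ge2s-J$, and so $s\le2j/3$.

Fix a pattern. Let $x_a$ be the query in slot $t_a$ of the run truncated after $\psi_{j_{a-1}}$. It is determined by $v_1,\dots,v_{j_{a-1}}$. The pattern can occur only if $x_a\in Z_{j_a}$ for every $a$. By successive conditioning and (6), this has probability at most $p^{j-s}\le p^{j/3}$.

The number of patterns ending at $j$ is at most $2^j\sum_{s\le j}\binom{mj}s\le(2em)^j$. The total probability is therefore at most $\sum_{j\ge3}(2e/20)^j<0.03$. ∎

**Corollary 8.** *Under (3),*
$$N_{\rm rand}=\Omega\left(\frac{\Delta\log(1/\varepsilon)}{1+\log_+\frac n{\tau Q}+\frac1d\log(q\Delta)}\right).$$

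*Proof.* Use infinitely many nested bumps with $k=\lfloor\tau\rfloor$, $M=(20m)^3$ and independent uniform $v_j\in\mathcal P$. Take $Z_j=B_j$. Different values of $(v_{j+1},\dots,v_{j+l})$ give disjoint balls $B_{j+1+l}$, which proves (6).

Since $\|x^*-c_j\|\le2\delta r_j$, we may take for $j^*$ the largest $j$ with $r_j\ge2\varepsilon$. Now apply (5) with $\rho=\Theta(\Delta)$ and $\log M=O(\log(q\Delta))$. The additive terms are absorbed by (3), because $\log\frac1\lambda=O(\log(qn))$. ∎

#### 4.2.3 A Chain That Reuses Its Directions

**Lemma 9.** *The bound in Theorem 2(a) holds whenever $\kappa_g$ exceeds a suitable absolute constant.*

*Proof.* Put $k=\lfloor\tau\rfloor$ and
$$\theta=\frac8{\sqrt{\kappa_g}},\qquad\beta=1-\theta,\qquad r_j=\theta\beta^j,\qquad w=\Big\lceil\frac1\theta\log\frac{32}{\theta^4}\Big\rceil .$$
Thus $\theta$ is small and $\beta^w\le\theta^4/32$. The assumption on $d$ gives $d\ge2w$.

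Fix a unit vector $v_0$. For $j\ge1$, draw $v_j$ uniformly from the unit vectors orthogonal to its $w$ predecessors, or to all its predecessors if there are fewer. Any $w+1$ consecutive vectors are orthonormal. Set $c_j=\sum_{i<j}r_iv_i$ and $x^*=\lim c_j$, so $\|x^*\|\le1$.

Choose a smooth function $\phi$ with $0\le\phi''\le1$ that vanishes on $(-\infty,\theta/4]$ and has slope $\theta/4$ on $[3\theta/4,\infty)$. For $j\ge1$, write $u_j=v_{j-1}-v_j$ and $y_j(x)=(x-c_{j-1})/r_{j-1}$. Define
$$\psi_j=\frac{4\beta\nu}{\theta^2}\,r_{j-1}^2\,\phi(\langle u_j,y_j\rangle)\,\zeta(\theta^3y_j),\qquad Z_j=\{x:\|y_j\|<\theta^{-3},\ \langle u_j,y_j\rangle>\theta/4\}.$$
Use (4) with $\omega=\mu/16$ and $I_j=P_j$, and subtract $\nu\langle v_0,x\rangle$ from every $f_i$.

*Scales.* We have $y_j(x^*)=\sum_{i\ge0}\beta^iv_{j-1+i}$. Hence $\|y_j(x^*)\|\le1/\theta$ and
$$|\langle u_j,y_j(x^*)\rangle-\theta|\le\sqrt2\,\beta^w/\theta\le\theta/8.$$
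Two facts follow.

- **(A)** If $\|x-x^*\|\le\theta r_{j-1}/16$, then $x\in Z_j$. On this ball $\psi_j$ is affine, with gradient $\nu\beta^ju_j$.
- **(B)** If $x\in Z_j$, then $\|x-x^*\|<2\theta^{-3}r_{j-1}$.

By (A), $\sum_j\nabla\psi_j(x^*)=\nu(v_0-x^*)$. Therefore $\nabla f(x^*)=0$.

*Regularity.* Fix $x$. By (A), (B) and $\beta^w\le\theta^4/32$, the indices with $\nabla^2\psi_j(x)\ne0$ lie among $w$ consecutive integers. On the support of $\psi_j$ we have $\phi'=O(\theta)$ and $\phi=O(\theta^{-2})$. So
$$\nabla^2\psi_j(x)=\frac{4\beta\nu}{\theta^2}\big(a_ju_ju_j^\top+R_j\big),\qquad0\le a_j\le1,\quad\|R_j\|=O(\theta^4).$$
Orthonormality gives $0\preceq\sum_ja_ju_ju_j^\top\preceq4I$. The remainders contribute $O(\mu w\theta^2)\le\mu/16$ in total. Hence the Hessian of any subsum of the $\psi_j$ lies between $-\mu/16$ and $25\mu/\theta^2$.

It follows that $f$ is smooth with constant $32\mu/\theta^2=L_g/2$. Each $f_i$ is $\mu$-strongly convex and smooth with constant $nL_g/(2k)\le L_l$. Also $\|\nabla f_i(x^*)\|\le2\nu+\frac nk(\mu/8+\sqrt2\nu/\theta)\le L_l$. So we have an instance.

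*Hiding.* For fixed $x$, the vector $y_i(x)$ is determined by $v_0,\dots,v_{i-2}$. If $x\in Z_i$, then $v_{i-1}$ or $v_i$ has inner product with $y_i(x)$ exceeding $\theta^4\|y_i(x)\|/8$ in absolute value. Thus, for $i\ge2$,
$$\Pr(x\in Z_i\mid v_0,\dots,v_{i-2})\le p_0:=4e^{-d\theta^8/256}.$$
By (A) and (B), $Z_i\subseteq Z_{i-w}$ for $i>w$. So $x\in Z_{j+1+l}$ forces membership in at least $l/w$ sets whose indices are at least $j+2$ and are $w\ge2$ apart. Successive conditioning bounds the probability in (6) by $p_0^{l/w}$.

Since $w=O(\theta^{-2})$ and $\log m=O(\log(q\Delta))$, the assumption $d\ge C_0\kappa_g^5\log(q\Delta)$ gives $p_0^{1/w}\le p$. By (A) and (3), Lemma 7 applies with $j^*=\Omega(\theta^{-1}\log\frac1\varepsilon)$. ∎

### 4.3 Algorithms

Write $F(\gamma)=\{x:f(x)\le f^*+\gamma\}$. This set contains the ball of radius $\sqrt{2\gamma/L_g}$ about $x^*$ and lies in the concentric ball of radius $\sqrt{2\gamma/\mu}$. We represent ellipsoids as
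$$E(A,b)=\{x:\|Ax-b\|\le1\},\qquad A=A^\top\succ0.$$

Fix $\alpha\le\alpha_d:=(10(4d)^d)^{-2}$ and put $\sigma=\alpha/Q$. Fix an $\alpha$-net $\mathcal N$ in the unit ball with $|\mathcal N|\le(3/\alpha)^d$. The *test points* of $E(A,b)$ are $p_z=A^{-1}(b+z)$ for $z\in\mathcal N$. The algorithms for Theorem 1 all repeat the following step.

**Lemma 10.** *Let $E=E(A,b)\supseteq F(\gamma)$ with $\gamma>0$. Suppose that vectors $g_z$ satisfy*
$$\|g_z-\nabla f(p_z)\|^2\le\mu\,(f(p_z)-f^*+2\gamma)\qquad(z\in\mathcal N).\tag{7}$$
*From $E$, $\gamma$ and the $g_z$ one can compute either*

1. *a point of $F(10\gamma/\alpha)$, or*
2. *an ellipsoid containing $F(\gamma)$, of volume at most $2d^d\alpha\operatorname{vol}E$.*

*Proof.* By strong convexity, Young's inequality and (7), every $x$ satisfies
$$\langle g_z,x-p_z\rangle\le f(x)-f(p_z)+\frac{\|g_z-\nabla f(p_z)\|^2}{2\mu}\le f(x)-f^*-\tfrac12(f(p_z)-f^*)+\gamma.\tag{8}$$
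So the convex body $K=\{x\in E:\langle g_z,x-p_z\rangle\le2\gamma\text{ for all }z\}$ contains $F(\gamma)$. We measure lengths in the coordinates $Ax-b$, in which $E$ is the unit ball.

Suppose that $K$ contains a ball of radius $2\alpha$. Then it contains the ball of radius $\alpha$ about some $p_z$, and hence the point $p_z+\frac\alpha2(p_z-x^*)$. This gives $\langle g_z,p_z-x^*\rangle\le4\gamma/\alpha$. Now (8) at $x=x^*$ yields $p_z\in F(10\gamma/\alpha)$.

Otherwise, the John ellipsoid of $K$ has one semiaxis shorter than $2\alpha$ and none longer than $1$. Return its $d$-fold dilation. ∎

#### 4.3.1 Flooding and Sampling

**Lemma 11.** *(a) For every $\alpha\le\alpha_d$,*
$$N_{\rm det}=O_d\Big(\Big(\Delta+\frac{\alpha^{-d}}q\Big)\frac{\log(1/(\sigma\varepsilon))}{\log(1/\alpha)}\Big).$$

*(b) There is a constant $C_d$ such that, if $n/Q\ge C_d\Delta^2$, then $N_{\rm rand}=O_d\big(\Delta\frac{\log(n/\varepsilon)}{\log(n/Q)}\big)$.*

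*Proof.* All answers are flooded, so the nodes share one state.

An *epoch* starts at a point $c$ with $G=\|\nabla f(c)\|$. Put $V=G^2/(2\mu)$, and let $E$ be the ball of radius $2G/\mu$ about $c$. We maintain $c\in F(V)$ and $E\supseteq F(\alpha^2V)$ by applying Lemma 10 with $\gamma=\alpha^2V$.

- In outcome 1, replace $c$ by the returned point and $V$ by $\sqrt\alpha V$.
- In outcome 2, replace $E$ by the returned ellipsoid. The volume is multiplied by at most $\sqrt\alpha$.

The epoch ends when $V\le\sigma^2G^2/(2L_g)$, which gives $\|\nabla f(c)\|\le\sigma G$. Until then, $E$ contains a ball of radius $\alpha\sigma G/L_g$. So an epoch has at most $J=O_d(\log\frac1\sigma/\log\frac1\alpha)$ steps. Starting from $c=0$, at most $\lceil\log(\kappa_g/\varepsilon)/\log\frac1\sigma\rceil$ epochs give $G\le\mu\varepsilon$.

(a) Let every node query every test point. Then $g_z=\nabla f(p_z)$ is available after $O(\Delta+|\mathcal N|/q)$ rounds.

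(b) Take $\alpha=(Q/n)^{1/(4d+4)}$, which is at most $\alpha_d$ for large $C_d$. In each step, node $i$ draws an independent uniform $z(i)\in\mathcal N$ and queries only $c$ and $p_{z(i)}$. Set
$$g_z=\nabla f(c)+\frac{|\mathcal N|}n\sum_{i:\,z(i)=z}\big(\nabla f_i(p_z)-\nabla f_i(c)\big).$$
This estimator is unbiased. Convexity and smoothness of the $f_i$ give
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L_l(f(x)-f^*).$$
So, while the invariants hold,
$$\mathbb E\|g_z-\nabla f(p_z)\|^2\le\frac{4|\mathcal N|L_l}n\,(f(p_z)-f^*+V).$$
By Markov's inequality and a union bound, (7) fails in a given step with probability at most $4|\mathcal N|^2Q/(n\alpha^2)=O_d(\sqrt{Q/n})$.

Here $J=O_d(\log n)=O_d(\Delta)$. For large $C_d$, an epoch therefore has no failure with probability at least $1/2$. Cut each epoch off after $J$ steps, or if a computation is undefined. Compute $\nabla f(c)$ exactly, and repeat the epoch from its starting point unless $\|\nabla f(c)\|\le\sigma G$. This at most doubles the expected number of epochs. A final use of Markov's inequality proves (b). ∎

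#### 4.3.2 Averaging Ellipsoids

The last algorithm replaces flooding with mixing, so its rate does not depend on $n$. Nodes now apply Lemma 10 to slightly different data and may obtain very different ellipsoids. They can still combine them, because both containment and an upper bound on volume are convex conditions on $(A,b)$.

**Lemma 12.** *For every $\alpha\le\alpha_d$,*
$$N_{\rm det}=O_d\Big(\Big(\tau\log\frac1\sigma+\frac{\alpha^{-d}}q\Big)\frac{\log(n/(\sigma\varepsilon))}{\log(1/\alpha)}\Big).$$
*This holds even if the $f_i$ are not convex.*

*Proof.* An epoch starts with points $c_i$ and a known number $R$ such that
$$\operatorname{rms}(c_i-x^*)\le R,\qquad\operatorname{rms}(\nabla f_i(x^*))\le3L_lR.\tag{9}$$
Initially $c_i=0$ and $R=1$. The epoch establishes (9) with $\sigma R$ in place of $R$, after changing the $f_i$ by linear functions that sum to zero.

For the analysis we rescale so that $R=\mu=1$, and translate so that $x^*=0$. Translation acts on pairs by the linear map $(A,b)\mapsto(A,b-Ax^*)$ and commutes with all operations below. Pairs carry the Euclidean norm of their entries.

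Every mixing uses one accuracy $\xi$, chosen at the end. We write $\mathrm{poly}$ for any quantity bounded by $\sigma^{-C}$, where $C$ depends only on $d$. In particular, $C$ does not depend on $\xi$ or on the step number.

*Valid states.* Put $s=\sigma^{d+2}$ and $\gamma=Qs^2/2$. Then $F(\gamma)$ contains the ball of radius $s$ about $0$ and lies in the unit ball. Define
$$\mathcal V(u)=\{(A,b):A\succ0,\ \det A\ge u,\ \|Ax-b\|\le1\text{ for all }x\in F(\gamma)\}.$$
This set is convex, since $\log\det$ is concave. Its members satisfy
$$\|b\|\le1,\qquad\|A\|\le1/s,\qquad\lambda_{\min}(A)\ge us^{d-1}.\tag{10}$$

Put $\eta=2^{-d-1}s^{d-1}$. Suppose that $u\ge2^{-d}$ and that a pair $(A',b')$ with $A'$ symmetric is within $\eta$ of $(A,b)\in\mathcal V(u)$. Then $A'\succeq A/2\succeq\eta I$, and $\|A'x-b'\|\le2$ on $F(\gamma)$. Therefore
$$\tfrac12(A',b')\in\mathcal V(4^{-d}u).\tag{11}$$

Set $u_0=2^{-d}$ and $u_{j+1}=\min\{u_j/\sqrt\alpha,\,(\sigma/s)^d\}$. Node $i$ holds a state $X_i=(A_i,b_i)$. Before step $j$ we require:

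> **(V$_j$)** The mean $\bar X$ of the states is within $\eta/2$ of $\mathcal V(u_j)$, and $\operatorname{rms}(X_i)\le5\sqrt d/s$.

To begin, the nodes mix the $c_i$. Afterwards $\operatorname{rms}(c_i)\le1$, the mean $\bar c$ has norm at most $1$, and $\operatorname{rms}(c_i-\bar c)\le\xi$. The states $X_i=(I/2,c_i/2)$ satisfy (V$_0$).

*One step.* Each node does the following.

1. Mix the states.
2. Query the test points $p_{i,z}$ of $E(X_i/2)$. Replace any test point that is undefined, or farther than $6/\eta$ from $c_i$, by $c_i$.
3. For each $z$, mix the gradients. Call the results $g_{i,z}$.
4. Apply the procedure of Lemma 10. In outcome 1, take the ball of radius $s/\sigma$ about the returned point. The resulting ellipsoid is the new state.
5. Reset the state to $(0,0)$ if it is undefined, or if it violates $\|A_i\|\le1/s$ or $\|A_ic_i-b_i\|\le3/s$.

Call node $i$ *good* if $\|c_i\|\le2$ and, after item 1, $\|X_i-\bar X\|\le5\sqrt{d\xi}/s$. By Markov's inequality, all but a $2\xi$ fraction of the nodes are good.

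For small $\xi$, (11) applies to every good node. Its test points $A_i^{-1}(b_i+2z)$ have norm at most $4/\eta$, so they are not replaced. Since $A_i\succeq\eta I$, corresponding test points of two good nodes differ by at most $\sqrt\xi\,\mathrm{poly}$. Over all nodes, item 2 ensures $\operatorname{rms}(p_{i,z})\le7/\eta$. Applying Cauchy–Schwarz to the nodes that are not good, we obtain, for every good $i$,
$$\Big\|\frac1n\sum_{i'}\nabla f_{i'}(p_{i',z})-\nabla f(p_{i,z})\Big\|\le\frac Qn\sum_{i'}\|p_{i',z}-p_{i,z}\|\le\sqrt\xi\,\mathrm{poly}.$$

By (9), the gradients mixed in item 3 have rms at most $3Q+7Q/\eta=\mathrm{poly}$. So all but a fraction $\xi'=(|\mathcal N|+2)\xi$ of the nodes are good and satisfy
$$\|g_{i,z}-\nabla f(p_{i,z})\|\le\sqrt\xi\,\mathrm{poly}\qquad\text{for all }z.$$
Call these nodes *successful*. For small $\xi$ they satisfy (7).

The new state of a successful node lies in $\mathcal V(u_{j+1})$. In outcome 2 this follows from (11) and $2(4d)^d\alpha\le\sqrt\alpha$. In outcome 1, the ball contains $F(\gamma)$ because $\sqrt{20\gamma/\alpha}+\sqrt{2\gamma}\le s/\sigma$. By (10), successful nodes are not reset.

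Item 5 gives $\|X_i\|\le(\sqrt d+3+\|c_i\|)/s$ for every node, which is the rms bound in (V$_{j+1}$). By convexity, the mean state of the successful nodes lies in $\mathcal V(u_{j+1})$. By Cauchy–Schwarz, it differs from the mean over all nodes by at most $\sqrt{\xi'}\,\mathrm{poly}$. For small $\xi$ this is at most $\eta/2$, which proves (V$_{j+1}$).

*End of the epoch.* After $J=O_d(\log\frac1\sigma/\log\frac1\alpha)$ steps we have $u_J=(\sigma/s)^d$. By (10), the center $A_i^{-1}b_i$ of each node successful in the last step has norm at most $s/\sigma^d=\sigma^2$.

Each node replaces $c_i$ by its center if that center exists and lies within distance $3$ of $c_i$. All successful nodes do so. Any other node ends at a point of norm at most $4+\|c_i-\bar c\|$. For small $\xi$, the new points therefore satisfy
$$\operatorname{rms}(c_i)\le\sigma^2+4\sqrt{\xi'}+\xi\le\sigma.$$

Finally, the nodes compute $g_i=\nabla f_i(c_i)$ and mix these vectors to obtain $\hat g_i$. Node $i$ subtracts $\langle g_i-\hat g_i,x\rangle$ from $f_i$, which leaves $f$ unchanged. Its new gradient at $x^*$ is $\nabla f_i(x^*)-\nabla f_i(c_i)+\hat g_i$. The mean of the $g_i$ has norm at most $Q\sigma$, and $\operatorname{rms}(g_i)\le4Q$. So the new gradients have rms at most $2Q\sigma+4Q\xi\le3Q\sigma$. This restores (9).

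All the smallness requirements hold for $\xi=\sigma^{C'}$, with $C'$ depending only on $d$. A step thus takes $O_d(\tau\log\frac1\sigma+\alpha^{-d}/q)$ rounds. After $\lceil\log(\sqrt n/\varepsilon)/\log\frac1\sigma\rceil$ epochs, every $c_i$ is within $\varepsilon$ of $x^*$. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 1.* For the deterministic lower bound, take $k=\max\{1,\lfloor n/(80q\tau Q)\rfloor\}$ in Lemma 4. Then $\rho=\Theta(D)$ and $n/(kQ)\le160q\tau$. With $M=5q\rho$, (5) gives $\log\frac1\lambda=O(\log(qD))$, and Lemma 6 yields the bound. The randomized lower bound follows from Corollary 8. Claim 5 gives the additional properties of the hard instances.

For the deterministic upper bound, take $\alpha=\min\{\alpha_d,(qD)^{-1/d}\}$. Then $\alpha^{-d}/q=O_d(D)$ and $\log\frac1\alpha\ge\frac1d\log(qD)$. If $n/\tau\le q\tau Q$, then $D=\Delta$ and we apply Lemma 11(a). Otherwise $D=\tau\log(q\tau Q)$, so $\tau\log\frac1\sigma=O_d(D)$ and we apply Lemma 12.

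For the randomized upper bound, use Lemma 11(b) if $n/Q\ge\max\{C_d\Delta^2,q\Delta\}$. Otherwise $\log(q\Delta+n/Q)=O_d(\log(q\Delta))$, and we use Lemma 11(a) with $\alpha=\min\{\alpha_d,(q\Delta)^{-1/d}\}$.

In all cases, (3) absorbs the additive terms and the extra factors inside the accuracy logarithm. ∎

*Proof of Theorem 2.* Since $n\le\tau Q$, Corollary 8 gives the lower bound in (b). It also gives (a) when $\kappa_g$ is below an absolute constant. Lemma 9 gives (a) for larger $\kappa_g$.

It remains to prove the upper bound in (b). If $(q\Delta)^{1/d}\le(3\kappa_g)^2$, then $d/\log(q\Delta)$ is bounded below in terms of $\kappa_g$. Gradient descent with flooded gradients takes $O(\kappa_g\Delta\log\frac1\varepsilon)$ rounds, which suffices.

Otherwise, put $\alpha=3(q\Delta)^{-1/d}$. Given a ball of radius $r$ containing $x^*$, evaluate $\nabla f$ on an $\alpha r$-net of at most $q\Delta$ points. This takes $O(\Delta)$ rounds. The smallest gradient found has norm at most $L_g\alpha r$. Its point is therefore within $\kappa_g\alpha r\le(q\Delta)^{-1/(2d)}r$ of $x^*$. Repeating this step gives the claimed bound. ∎

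## 5 Conclusion

The product of $\log n$ and $\log\frac1\varepsilon$ in (2) does not depend on having many dimensions. It appears on the real line, up to an iterated logarithm. For fixed $q$, $\chi$ and $\kappa_g$, it appears in full exactly when $d=\Omega(\log\log n)$. In fixed dimension the governing parameter is $L_l/\mu$, and its effect on large networks separates deterministic from randomized algorithms.

Two questions remain open. First, we have not determined the joint dependence on $d$ and $\kappa_g$ between the regimes of Theorem 1 and Theorem 2(a), and the exponent $5$ was not optimized. Second, our algorithms send many vectors per message. We do not know whether the rates of Theorem 1 can be attained with a bounded number of vectors per round.
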